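\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\Piall}{\Pi_{\mathrm{all}}}
\newcommand{\B}[3]{\mathsf B_{#1}(#2\,\|\,#3)}
\newcommand{\KL}[2]{\mathsf D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\tri}[1]{\langle #1\rangle}
\newcommand{\h}{\widehat}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Improv}{Improv}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Only Coherence Constraints Allow Universal Self-Improvement}
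\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\clearpage

\begin{abstract}
A model can be improved without labels by projecting it onto a convex set
known to contain the ideal model. Mohri, Schneider and Wu argued that asking
for improvement under many Bregman divergences makes \emph{coherence}
necessary. Their rigidity theorems assume an affine constraint or a strictness
condition, and they left general convex sets open.

We prove an exact characterization for general closed constraint sets. With at
least three outputs, every baseline can be improved simultaneously for the
relative entropy and two explicit quadratic divergences if and only if the
constraint equates the answers within blocks of prompts and prescribes the
answers on some blocks. No convexity, continuity of the mechanism or minimum
gain is assumed. For label-symmetric divergences we obtain a second
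classification, which also admits relabelings and order constraints.

We also extend the improvement theorem from one divergence to families, with
the exact set of attainable gains. A family of smooth generators with a steep
member admits a common coherent improver if and only if a pointwise
third-order inequality is solvable. As an application, we determine the sets
of $\beta$-divergences that can be improved together for every vocabulary
size.
\end{abstract}

\section{Introduction}

Prior knowledge can take the place of supervision. If the ideal model $\pi^*$
lies in a closed convex set $\cC$, then the Bregman projection of a baseline
$\pi_0$ onto $\cC$ is at least as close to $\pi^*$ as $\pi_0$ is.
\citet{MSW25} build a theory of self-improvement on this fact. Their set $\cC$
expresses \emph{coherence}: equivalent prompts should receive the same answer.

The projection guarantee holds for every convex set, so it does not single out
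coherence. It also concerns only the divergence used to project, whereas a
model is usually evaluated under several losses. The central claim of
\citet{MSW25} is that coherence becomes necessary once improvement is required
for many divergences. They support it with a characterization theorem and
rigidity theorems (their Theorems~27--30), which state that the outputs of a
mechanism are constant on the blocks of a partition. The rigidity theorems
assume the full Pythagorean gain, continuity in the generator, and either an
affine constraint or a uniform strictness margin. General convex sets, such as
balls, are left open. Moreover, the partition may consist of singletons, in
which case the conclusion places no restriction on the constraint.

We prove that coherence is necessary in a form that has a converse. Call a
constraint \emph{improvable} for a family of divergences if every baseline can
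be replaced by a model that satisfies the constraint and is no worse, for each
divergence in the family and each ideal model satisfying the constraint.

\medskip\noindent
\textbf{Main result} (Theorem~\ref{th:main}). \emph{With at least three
outputs, a constraint set is improvable for the relative entropy and two fixed
quadratic divergences if and only if it consists of the models that are
constant on the blocks of a partition of the prompts, with prescribed values
on some of the blocks.}
\medskip

The same sets are obtained if the guarantee need only survive arbitrarily
small perturbations of the relative entropy. They are also obtained if, as in
\citet{MSW25}, each divergence has its own mechanism, provided that the
outputs agree to first order near the constraint. Their theorems do not
require such an agreement. Some link between the outputs is needed to restrict
the constraint, since the projections onto any convex set each improve their
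own divergence.

\textbf{Foundations (Sections~\ref{sec:prelim} and~\ref{sec:coherence}).}
We fix the setting, formulate universal improvement, and define coherence sets
relative to a group of label permutations.

\textbf{Improvement for a Family of Divergences (Section~\ref{sec:family}).}
\begin{itemize}
\item We extend the improvement theorem of \citet[Theorem~8]{MSW25} to
families satisfying a third-order condition, which we call
\emph{compatibility}. For these families we determine the improvable convex
sets and the attainable gains (Theorem~\ref{th:gain}).
\item Among families with a steep member, compatibility is necessary and
sufficient for improvement on a coherence set (Theorem~\ref{th:criterion}).
The earlier sufficient condition was joint convexity
\citep[Theorem~16]{MSW25}.
\item We classify the sets of $\beta$-divergences that can be improved
together for all vocabulary sizes (Theorem~\ref{th:power}). The answer
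includes exceptional pairs, such as the Itakura--Saito divergence with the
relative entropy.
\end{itemize}

\textbf{Characterization and Rigidity (Section~\ref{sec:rigidity}).}
\begin{itemize}
\item We prove one rigidity theorem for all constraint sets and all label
symmetry groups (Theorem~\ref{th:rigidity}).
\item We deduce the main result and its label-symmetric counterpart
(Theorem~\ref{th:symmetric}). For binary outputs, the logarithmic and squared
losses can be improved together exactly under implications, exclusions and
disjunctions between pairs of prompts, and bounds on single probabilities.
\end{itemize}

\subsection{Related Work}

\textbf{Self-Improvement and Coherence.}
The framework is that of \citet{MSW25}, who later applied it to answer-level
fine-tuning \citep{MSW26}. \citet{Kong26} use Bregman projections for
calibration without labels, and \citet{Kotawala26} uses Euclidean projections
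to repair incoherent forecasts. Each such projection is tied to one chosen
loss. \citet{Qiu26} study a different notion of coherence, based on
description length.

\textbf{Dominance and Forecast Pooling.}
Improvement by projection goes back to \citet{deFinetti74}, and
\citet{Predd09} treat general proper scoring rules. That the dominating
forecast may depend on the rule is known as the Bronfman objection
\citep[Chapter~5]{Pettigrew16}. Our theorems identify the constraints for
which this dependence can be avoided. On one block of equivalent prompts,
improvement is a pooling problem, whose maximin solution for one rule is due
to \citet{NR23}. Conditions under which a link function makes a proper loss
convex are given by \citet{RW10} and \citet{RWS12}. Compatibility is a
pointwise relaxation of having a common such link. Our use of weighted sums
without spurious critical points is related to joint invexity \citep{ML09}.

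\textbf{Rigidity of Projections.}
\citet{Kruskal68} showed that two quadratic projections onto a subspace agree
exactly when the subspace is invariant under the ratio of the two forms. The
first step of our rigidity proof is a local version of this idea. There are
also Banach space analogues. For $1<p<\infty$, $p\ne2$, contractive linear
projections of $L_p$ are essentially conditional expectations \citep{Ando66},
and convex bodies that are nonexpansive retracts of $\ell_p$ are cut out by
inequalities in at most two coordinates \citep{DE89}. Passing to tangent
half-spaces at smooth boundary points is familiar from that literature.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and probabilistic setting}

The prompt set $\cX$ is finite, and prompt $x$ has probability $w_x>0$. There
are $d\ge2$ outputs. We write $\Delta$ for the simplex in $\mathbb R^d$,
$e_1,\dots,e_d$ for its vertices, $\Omega$ for its relative interior, and
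$T=\{v:\sum_yv_y=0\}$. The set of models is $\Piall=\Delta^{\cX}$, and the
models in $\Pi_+=\Omega^{\cX}$ are called \emph{positive}. Differences of
models lie in $V=T^{\cX}$, which carries the inner product
$\tri{u,v}=\sum_xw_x\tri{u(x),v(x)}$. Derivatives are taken along $T$ or $V$.

\subsection{Bregman divergences}

A \emph{generator} is a $C^3$ function $F\colon\Omega\to\mathbb R$ whose
Hessian $H_F(q)\colon T\to T$ is positive definite at every $q$. It is
\emph{steep} if $\|\nabla F(q)\|\to\infty$ as $q$ approaches the boundary. For
$p,q\in\Omega$,
\[
\B Fpq=F(p)-F(q)-\tri{\nabla F(q),p-q}.
\]
At a boundary point $q$, the divergence is defined by continuity if $F$ and
$\nabla F$ have finite limits there, and is $+\infty$ otherwise. For models,
$\B F\pi{\pi'}=\sum_xw_x\B F{\pi(x)}{\pi'(x)}$, and $H_F(\pi)$ acts on $V$
prompt by prompt. The function $\ell=\B Fp\cdot$ satisfies
\begin{equation}
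\label{eq:derivatives}
\nabla\ell(q)=H_F(q)(q-p),\qquad
\nabla^2\ell(q)[v,v]=\tri{H_F(q)v,v}+\nabla^3F(q)[v,v,q-p].
\end{equation}
If $\bar p=\sum_j\lambda_jp_j$ is a convex combination, expanding the
definition gives
\begin{equation}
\label{eq:mean}
\sum_j\lambda_j\B F{p_j}q=\B F{\bar p}q+\sum_j\lambda_j\B F{p_j}{\bar p}.
\end{equation}
These formulas and the next lemma carry over to models by summation.

\begin{lemma}[Growth in the second argument]
\label{lem:growth}
Fix a generator $F$ and $p\in\Omega$. There is $c>0$ such that
$\B Fpq\ge c\|p-q\|^2$ for all $q\in\Delta$. If $F$ is steep, the sublevel
sets of $\B Fp\cdot$ are compact subsets of $\Omega$.
\end{lemma}

\begin{proof}
By \eqref{eq:derivatives},
$\B Fp{p+u}\ge\int_0^{1/2}t\tri{H_F(p+tu)u,u}\,dt$. The points $p+tu$ stay in
the compact subset $(p+\Delta)/2$ of $\Omega$, which gives the first claim.
For the second, take a closed ball of radius $r$ about $p$ in $\Omega$ and put
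$p'=p+r\nabla F(q)/\|\nabla F(q)\|$. The inequality $\B F{p'}q\ge0$ reads
$\B Fpq\ge r\|\nabla F(q)\|+F(p)-F(p')$, and $F$ is bounded on the ball.
\end{proof}

The \emph{power generators} are $F_\beta(q)=\sum_yf_\beta(q_y)$, where
$f_\beta''(t)=t^{\beta-2}$. They generate the $\beta$-divergences: $F_0$ gives
the Itakura--Saito divergence, $F_1$ the relative entropy, and $F_2$ half the
squared Euclidean distance. They are steep for $\beta\le1$. For
$\beta\in[1,2]$, the divergence is convex in its second argument, since its
Hessian is diagonal with entries
$(\beta-1)q_y^{\beta-2}+(2-\beta)p_yq_y^{\beta-3}$. Our main theorem uses the
three generators
\[
\cF_\star=\{F_1,Q_1,Q_2\},\qquad
Q_1(q)=\frac12\sum_{k=1}^{d-1}q_k^2,\qquad
Q_2(q)=\frac12\sum_{k=1}^{d-1}k\,q_k^2 .
\]

\section{Coherence and Universal Improvement}
\label{sec:coherence}

\subsection{Coherent models}

A \emph{constraint set} is a nonempty set $\cC\subseteq\Piall$ that is the
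closure of its positive part $\cC_+=\cC\cap\Pi_+$. Every closed convex set
containing a positive model qualifies. A restriction to a model class is
expressed by including it in $\cC$.

\begin{definition}[Coherence sets]
A \emph{block coherence set} consists of all models that are constant on each
block of a partition of $\cX$ and take prescribed values in $\Omega$ on some,
possibly none, of the blocks. These blocks are called \emph{pinned}.

More generally, let $\Gamma$ be a subgroup of the group $\Sym_d$ of output
permutations. A \emph{$\Gamma$-relation} is an equation
$\pi(x')=\sigma\pi(x)$ with $\sigma\in\Gamma$, where $x=x'$ is allowed. A
\emph{$\Gamma$-flat} is a nonempty subset of the affine hull of $\Piall$
defined by $\Gamma$-relations and equations $\pi(x)=\mathrm{const}$. A
constraint set is a \emph{$\Gamma$-coherence set} if it is the intersection of
$\Piall$, a $\Gamma$-flat $E$, and finitely many closed half-spaces of $E$
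whose bounding hyperplanes are $\Gamma$-flats.
\end{definition}

The coherent set of \citet{MSW25} is a block coherence set without pinned
blocks. For trivial $\Gamma$, the dimension of every flat is a multiple of
$d-1$. If also $d\ge3$, no flat is a hyperplane of another, so the
$\Gamma$-coherence sets are exactly the block coherence sets.

For $d=2$, write $p_x=\pi(x)_1$. The $\Sym_2$-coherence sets are the
constraint sets defined by finitely many inequalities of the forms
\begin{equation}
\label{eq:logical}
p_x\le p_{x'},\qquad p_x+p_{x'}\le1,\qquad p_x+p_{x'}\ge1,\qquad
p_x\le c,\qquad p_x\ge c .
\end{equation}

\subsection{Problem formulation}

Given a baseline $\pi_0\in\Pi_+$, put
\[
\Improv_{F,\pi^*}(\pi)=\B F{\pi^*}{\pi_0}-\B F{\pi^*}\pi .
\]

\begin{definition}[Universal improvement]
Let $\cF$ be a nonempty family of generators. A model $\pi\in\Piall$ is an
\emph{$\cF$-improver} of $\pi_0$ if $\Improv_{F,\pi^*}(\pi)\ge0$ for all
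$F\in\cF$ and $\pi^*\in\cC_+$. The set $\cC$ is \emph{$\cF$-improvable} if
every positive baseline has an $\cF$-improver in $\cC$.
\end{definition}

For positive $\pi$, the improvement is affine in $\pi^*$, so the guarantee
extends to all $\pi^*\in\cC$. A \emph{mixed risk} is a finite sum
\begin{equation}
\label{eq:mixed}
h=\sum_j\lambda_j\B{G_j}{\pi_j^*}\cdot,\qquad
\lambda_j>0,\quad G_j\in\cF,\quad\pi_j^*\in\cC_+ .
\end{equation}
An improver does not increase any mixed risk.

\section{Improvement for a Family of Divergences}
\label{sec:family}

Two local conditions govern universal improvement. The first relates the
constraint to the Hessians of the generators
(Subsection~\ref{sec:alignment}). The second involves only the generators
(Subsection~\ref{sec:compatible}). We show that together they give a global
guarantee (Subsection~\ref{sec:guarantees}), and then turn to examples.

\subsection{A first-order obstruction}
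\label{sec:alignment}

For convex $\cC$ and $\pi\in\cC_+$, define the cone of feasible directions and
the normal cone:
\[
K(\pi)=\{t(\pi'-\pi):t\ge0,\ \pi'\in\cC_+\},\qquad
N(\pi)=\{\xi\in V:\tri{\xi,z}\le0\text{ for all }z\in K(\pi)\}.
\]
Since $\pi$ is positive, replacing $\cC_+$ by $\cC$ does not change $K(\pi)$.

\begin{definition}[Alignment]
A convex constraint set is \emph{$\cF$-aligned} if, at every $\pi\in\cC_+$, no
nonzero vector of $N(\pi)$ is a finite sum $\sum_jH_{G_j}(\pi)z_j$ with
$G_j\in\cF$ and $z_j\in K(\pi)$.
\end{definition}

By \eqref{eq:derivatives}, this says that $-\nabla h(\pi)\in N(\pi)$ implies
$\nabla h(\pi)=0$ for every mixed risk $h$.

\begin{lemma}[Necessity of alignment]
\label{lem:obstruction}
A constraint set that is improvable for one generator is convex. If $\cC$ is
convex but not $\cF$-aligned, there exist $\pi\in\cC_+$, $\xi\in V$, $c>0$ and
a mixed risk $h$ such that, for all small $\e>0$,
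\begin{equation}
\label{eq:harm}
h(\pi')\ge h(\pi+\e\xi)+c\e\qquad\text{for every }\pi'\in\cC .
\end{equation}
In particular, every $\cF$-improvable set is convex and $\cF$-aligned.
\end{lemma}

\begin{proof}
Let $\pi_0$ be a convex combination of models in $\cC_+$ and let
$\h\pi\in\cC$ improve it for $F$. Averaging the improvement inequalities and
using \eqref{eq:mean} gives $\B F{\pi_0}{\h\pi}\le0$. Hence
$\pi_0=\h\pi\in\cC$. Thus $\cC_+$ is convex, and so is its closure.

If alignment fails, there are $\pi\in\cC_+$ and a mixed risk $h_0$ with
$\xi=-\nabla h_0(\pi)\in N(\pi)\setminus\{0\}$. For a large constant $M$,
\[
h_0(\pi')\ge h_0(\pi)-\tri{\xi,\pi'-\pi}-M\|\pi'-\pi\|^2
\qquad\text{for all }\pi'\in\Piall .
\]
This follows from Taylor's formula near $\pi$ and from $h_0\ge0$ elsewhere.
Fix $F\in\cF$ and put $h=h_0+M'\B F\pi\cdot$, which is again a mixed risk. By
Lemma~\ref{lem:growth} and $\xi\in N(\pi)$, we have $h\ge h(\pi)$ on $\cC$
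when $M'$ is large. Since $\nabla h(\pi)=-\xi$, we also have
$h(\pi+\e\xi)=h(\pi)-\e\|\xi\|^2+O(\e^2)$. This proves \eqref{eq:harm}, and
the baseline $\pi+\e\xi$ has no improver in $\cC$.
\end{proof}

The harm in \eqref{eq:harm} has order $\e$, while the gain guaranteed by a
single projection at this baseline is $O(\e^2)$. The inequality can be
averaged over $\pi'$, so randomizing the output does not avoid it.

For two generators, put $A_{F,G}=H_F^{-1}H_G$. Its eigenvalues are positive.
If $F$ and $G$ are $\Gamma$-invariant, the chain rule gives
\begin{equation}
\label{eq:equivariance}
A_{F,G}(\sigma q)\,\sigma=\sigma A_{F,G}(q)\qquad(\sigma\in\Gamma).
\end{equation}

\begin{lemma}[Coherence sets are aligned]
\label{lem:aligned}
A $\Gamma$-coherence set is $\cF$-aligned for every family $\cF$ of
$\Gamma$-invariant generators. In particular, a block coherence set is aligned
for every family.
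\end{lemma}

\begin{proof}
Fix $\pi\in\cC_+$ and $F,G\in\cF$, and let $A=A_{F,G}(\pi)$. By
\eqref{eq:equivariance}, $A$ preserves the direction space of every
$\Gamma$-flat through $\pi$. It therefore preserves the direction space $L$ of
$E$, and the direction space $L'$ of each bounding hyperplane through $\pi$.
It acts on $L/L'$ by one of its eigenvalues, so it preserves each side of
$L'$. Hence $AK(\pi)\subseteq K(\pi)$.

Consequently, a sum $\sum_jH_{G_j}(\pi)z_j$ with $z_j\in K(\pi)$ equals
$H_F(\pi)z$ for some $z\in K(\pi)$. If it lies in $N(\pi)$, then
$\tri{H_F(\pi)z,z}\le0$, so $z=0$.
\end{proof}

\subsection{Compatible families}
\label{sec:compatible}

\begin{definition}[Compatibility]
A family $\cF$ is \emph{compatible} if, for every $q\in\Omega$ and $v\in T$,
there is $a\in T$ such that, for all $F\in\cF$ and all outputs $y$,
\begin{equation}
\label{eq:compatible}
\tri{H_F(q)a,q-e_y}-\nabla^3F(q)[v,v,q-e_y]\le\tri{H_F(q)v,v}.
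\end{equation}
\end{definition}

For fixed $q$ and $v$, this is a system of linear inequalities in $a$. Since
both expressions in \eqref{eq:derivatives} are affine in $p$, it is equivalent
to
\begin{equation}
\label{eq:compatible2}
\tri{\nabla\ell(q),a}\le\nabla^2\ell(q)[v,v]
\qquad\text{for all }\ell=\B Fp\cdot,\ F\in\cF,\ p\in\Omega .
\end{equation}
A single generator is always compatible, since $a$ can be chosen to make the
left side of \eqref{eq:compatible} vanish. Divergences that are convex in
their second argument are compatible with $a=0$. In general, the mixed risks
of a compatible family need not be convex, but they have the following
property.

\begin{lemma}[No spurious critical points]
\label{lem:critical}
Let $\cF$ be compatible and contain a steep generator $G_0$. Then every
critical point of a mixed risk in $\Pi_+$ is a global minimizer.
\end{lemma}

\begin{proof}
A mixed risk is a sum over prompts, so it suffices to treat
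$h=\sum_j\lambda_j\B{G_j}{p_j}\cdot$ on $\Omega$. Suppose $\nabla h(z)=0$.
Choose affinely independent $r_1,\dots,r_d\in\Omega$ with barycenter $z$. For
$\e>0$, define
\[
b_k(q)=\B{G_0}{r_k}q-\B{G_0}{r_k}z,\qquad g=h+\e\sum_{k=1}^d\exp(b_k).
\]
By \eqref{eq:derivatives}, $\nabla g(z)=0$. By Lemma~\ref{lem:growth}, the
sublevel sets of $g$ are compact in $\Omega$.

Let $q$ be any critical point of $g$, let $v\ne0$, and take $a$ as in
\eqref{eq:compatible2}. Applying that inequality to each term of $h$ and to
each $b_k$ yields
\[
\nabla^2g(q)[v,v]=\nabla^2g(q)[v,v]-\tri{\nabla g(q),a}
\ge\e\sum_k\exp(b_k(q))\tri{H_{G_0}(q)v,q-r_k}^2>0,
\]
because the vectors $q-r_k$ span $T$. Thus every critical point of $g$ is a
nondegenerate local minimum.

Consider the flow $\dot q=-\nabla g(q)$. Each trajectory stays in a compact
sublevel set and satisfies $\int_0^\infty\|\nabla g\|^2dt<\infty$, so it
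accumulates at a critical point. That point attracts a neighborhood of itself,
so the trajectory converges to it. The basins of the critical points are
therefore disjoint open sets covering the connected set $\Omega$. Hence $z$ is
the only critical point, and it minimizes $g$. Letting $\e\to0$ in
$g(z)\le g(q)$ gives $h(z)\le h(q)$ for all $q\in\Omega$.
\end{proof}

\subsection{Improvement guarantees}
\label{sec:guarantees}

\begin{theorem}[Universal improvement with exact gains]
\label{th:gain}
Let $\cF$ be compatible and contain a steep generator. A constraint set $\cC$
is $\cF$-improvable if and only if it is convex and $\cF$-aligned. In that
case, for every $\pi_0\in\Pi_+$ and all real numbers $(g_F)_{F\in\cF}$, the
following are equivalent.
\begin{enumerate}
\item[(a)] Some $\h\pi\in\cC_+$ satisfies $\Improv_{F,\pi^*}(\h\pi)\ge g_F$
for all $F\in\cF$ and $\pi^*\in\cC_+$.
\item[(b)] Every mixed risk \eqref{eq:mixed} satisfies
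$\sum_j\lambda_jg_{G_j}\le h(\pi_0)-\inf_{\Pi_+}h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Convexity and alignment are necessary by Lemma~\ref{lem:obstruction}. Assume
that they hold. Condition (b) is true when all $g_F$ vanish, so it remains to
prove the equivalence. Summing the inequalities in (a) gives (b).

Assume (b). Fix a steep $G_0\in\cF$ and $\pi_0^*\in\cC_+$. Take any further
pairs $(G_j,\pi_j^*)\in\cF\times\cC_+$, $1\le j\le n$, and define
\[
u_j(\pi)=g_{G_j}-\Improv_{G_j,\pi_j^*}(\pi),\qquad
J(\pi)=\frac12\sum_{j=0}^n\max\{u_j(\pi),0\}^2 .
\]
The function $J$ is $C^1$. By Lemma~\ref{lem:growth}, it attains its minimum
over $\cC_+$ at some $\pi$. Put $\lambda_j=\max\{u_j(\pi),0\}$ and suppose
that some $\lambda_j$ is positive. Let $h$ be the mixed risk with these
weights, zero terms omitted. Then $-\nabla h(\pi)=-\nabla J(\pi)\in N(\pi)$.
Alignment gives $\nabla h(\pi)=0$, and Lemma~\ref{lem:critical} gives
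$h(\pi)=\inf h$. Therefore
\[
0<\sum_j\lambda_j^2=\sum_j\lambda_ju_j(\pi)
=\sum_j\lambda_jg_{G_j}-h(\pi_0)+\inf h\le0,
\]
a contradiction. Thus $u_j(\pi)\le0$ for all $j$.

We have shown that any finitely many of the closed conditions in (a) can be
met in the compact set $\{\pi\in\cC_+:u_0(\pi)\le0\}$. Hence all of them can
be met.
\end{proof}

For a single steep generator $F$, every convex set is aligned, by the last
step in the proof of Lemma~\ref{lem:aligned}. By \eqref{eq:mean}, condition
(b) becomes $g_F\le\inf_{\pi\in\cC_+}\B F\pi{\pi_0}$. This recovers, for such
generators, the projection gain of \citet[Theorem~8]{MSW25} and its maximin
optimality.

Even the choice $g_F=0$ gives a quantitative guarantee. If
$\pi^*=t\h\pi+(1-t)\pi'$ with $\pi'\in\cC$ and $t\in[0,1]$, affinity in the
target gives
\[
\Improv_{F,\pi^*}(\h\pi)\ge t\,\B F{\h\pi}{\pi_0}\qquad\text{for all }F\in\cF .
\]
The improvement is therefore strict whenever $\pi_0\notin\cC$ and
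$\pi^*\in\relint\cC$. We next show that compatibility cannot be weakened.

\begin{theorem}[Exact criterion for coherence sets]
\label{th:criterion}
Let $\cC$ be a block coherence set with an unpinned block of at least two
prompts. If $\cC$ is $\cF$-improvable, then $\cF$ is compatible. The converse
holds whenever $\cF$ contains a steep generator.
\end{theorem}

\begin{proof}
The converse follows from Lemma~\ref{lem:aligned} and Theorem~\ref{th:gain}.
For necessity, let $I$ be the block and $\omega_x$ its normalized weights.
Choose numbers $s_x$ with $\sum_{x\in I}\omega_xs_x=0$ and
$\sum_{x\in I}\omega_xs_x^2=2$. Fix $q\in\Omega$ and $v\in T$. Let the
baseline equal $q+\e s_xv$ on $I$ and agree with a fixed member of $\cC_+$
elsewhere. Let $q+u_\e$ be the value on $I$ of an improver in $\cC$.

Test against the target equal to $p$ on $I$ and to the baseline elsewhere. For
every $\ell=\B Fp\cdot$ with $F\in\cF$ and $p\in\Omega$, we obtain
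\begin{equation}
\label{eq:local}
\ell(q+u_\e)\le\sum_{x\in I}\omega_x\ell(q+\e s_xv)
=\ell(q)+\e^2\nabla^2\ell(q)[v,v]+o(\e^2).
\end{equation}
Taking $p=q$ and using Lemma~\ref{lem:growth} shows that $u_\e\to0$. Now fix
one $F$ and affinely independent $p_1,\dots,p_d\in\Omega$ with barycenter $q$.
The vectors $H_F(q)(q-p_k)$ span $T$ and sum to zero. Hence
$\max_k\tri{H_F(q)(q-p_k),u}\ge c\|u\|$ on $T$ for some $c>0$. With
\eqref{eq:local}, this gives $c\|u_\e\|-O(\|u_\e\|^2)\le O(\e^2)$, so
$u_\e=O(\e^2)$.

Along a subsequence, $u_\e/\e^2$ converges to some $a\in T$. Subtracting
$\ell(q)$ in \eqref{eq:local}, dividing by $\e^2$ and passing to the limit
proves \eqref{eq:compatible2}.
\end{proof}

The criterion depends on neither the partition nor the prompt distribution.
For $d=2$, write $F(t,1-t)=f(t)$ and $\kappa_F=f'''/f''$. With $v=(1,-1)$,
condition \eqref{eq:compatible} asks that $a_1$ lie in every interval
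$[\kappa_F(t)-\frac1{1-t},\,\kappa_F(t)+\frac1t]$, as in the convexity
condition of \citet{RW10}. Thus a binary family is compatible exactly when
$|\kappa_F(t)-\kappa_G(t)|\le\frac1{t(1-t)}$ for all $F,G\in\cF$ and
$t\in(0,1)$.

\subsection{Improvement guarantees for power generators}

\begin{theorem}[Classification of power families]
\label{th:power}
Fix a partition of $\cX$ with a block of at least two prompts, and let $\cC$
be its block coherence set with no pinned blocks. Let $S\subseteq\mathbb R$ be
nonempty. Then $\cC$ is $\{F_\beta:\beta\in S\}$-improvable for every $d$ if
\[
|S|=1,\qquad\text{or}\qquad S\subseteq[1,2],\qquad\text{or}\qquad
S=\{\alpha,1\}\text{ with }0\le\alpha<1 .
\]
For any other $S$, improvability fails for all sufficiently large $d$.
\end{theorem}

\begin{proof}
For $F_\gamma$, condition \eqref{eq:compatible} reads
\begin{equation}
\label{eq:power}
\sum_iq_i\Big(r_i^\gamma-\min_yr_y^\gamma\Big)\le\sum_iq_i^{\gamma-2}v_i^2,
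\qquad r_i^\gamma=q_i^{\gamma-2}a_i+(2-\gamma)q_i^{\gamma-3}v_i^2 .
\end{equation}
If $|S|=1$, the Bregman projection is an improver. If $S\subseteq[1,2]$, the
weighted block average is one, by Jensen's inequality. If $S=\{\alpha,1\}$
with $0\le\alpha<1$, take
\[
a_i=-v_i^2/q_i+m\,q_i^{2-\alpha},
\]
where $m\ge0$ is chosen so that $\sum_ia_i=0$. For $\gamma=1$, we have
$r_i^1\ge0$ and $\sum_iq_ir_i^1=\sum_iv_i^2/q_i$, so \eqref{eq:power} holds.
For $\gamma=\alpha$, we have $r_i^\alpha=m+(1-\alpha)q_i^{\alpha-3}v_i^2$. The
left side of \eqref{eq:power} is then at most $1-\alpha\le1$ times the right
side. Theorem~\ref{th:criterion} now applies.

Any other $S$ contains a pair $\alpha<\beta$ satisfying neither
$1\le\alpha<\beta\le2$ nor $0\le\alpha<\beta=1$.
Appendix~\ref{app:power} shows that such a pair is incompatible for all large
$d$, and Theorem~\ref{th:criterion} completes the proof.
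\end{proof}

\subsection{Improvement guarantees for perturbed relative entropy}

For a $C^3$ function $R$ on $\Omega$, let $\|R\|_*$ be the supremum of
$|\nabla^2R(q)[u,u']|$ and $|\nabla^3R(q)[u,u',u'']|$ over $q\in\Omega$ and
vectors of $T$ with unit $\ell_1$-norm. If $\|R\|_*<1$, then $F_1+R$ is a
generator, since $\sum_yv_y^2/q_y\ge\|v\|_1^2$.

\begin{lemma}[Robustness of the relative entropy projection]
\label{lem:robust}
Let $\cC$ be a block coherence set and let $\h\pi$ minimize $\KL\cdot{\pi_0}$
over $\cC$, where $\pi_0\in\Pi_+$. If $\|R\|_*\le\eta<1$, then
\[
\Improv_{F_1+R,\pi^*}(\h\pi)\ge(1-7\eta)\,\KL{\h\pi}{\pi_0}
\qquad\text{for all }\pi^*\in\cC_+ .
\]
\end{lemma}

\begin{proof}
Consider a block with normalized weights $\omega_x$, baseline values $q_x$ and
target value $p$. If it is pinned, the gain at $x$ is
$\B{F_1+R}p{q_x}\ge(1-\eta)\KL p{q_x}$, by Pinsker's inequality.

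Otherwise, the projection is $\h q=g/Z$, where $g=\prod_xq_x^{\omega_x}$
coordinatewise and $Z=\sum_yg_y\le1$. For every $p$, its relative entropy gain
equals $\delta=-\log Z=\sum_x\omega_x\KL{\h q}{q_x}$. Both $\h q$ and
$\bar q=\sum_x\omega_xq_x$ dominate $g$ coordinatewise, so
$\|\bar q-\h q\|_1\le2(1-Z)\le2\delta$. By \eqref{eq:derivatives}, the
function $\phi=\B Rp\cdot$ satisfies $|\tri{\nabla\phi,u}|\le2\eta\|u\|_1$ and
$|\nabla^2\phi[u,u]|\le3\eta\|u\|_1^2$. Taylor's formula at $\h q$ and
Pinsker's inequality give
\[
\sum_x\omega_x\phi(q_x)-\phi(\h q)
\ge-2\eta\|\bar q-\h q\|_1-\frac{3\eta}2\sum_x\omega_x\|q_x-\h q\|_1^2
\ge-7\eta\delta .
\]
Summing over the blocks with their probabilities proves the claim.
\end{proof}

\section{Characterization of Improvable Constraints}
\label{sec:rigidity}

We now prove a converse to Lemma~\ref{lem:aligned}. We first isolate the
property of a family that forces coherence (Subsection~\ref{sec:rich}), then
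prove rigidity (Subsection~\ref{sec:general}), and finally derive the two
classifications (Subsections~\ref{sec:three} and~\ref{sec:symmetric}).

\subsection{Rich families}
\label{sec:rich}

Fix $\Gamma$ and a family $\cG$ of $\Gamma$-invariant generators. For
$q\in\Omega$, let $T_q$ consist of the vectors of $T$ fixed by every
$\sigma\in\Gamma$ that fixes $q$. By \eqref{eq:equivariance}, the operators
$A_{F,G}(q)$ with $F,G\in\cG$ preserve $T_q$.

\begin{definition}[Richness]
The family $\cG$ is \emph{$\Gamma$-rich} if the following hold whenever
$T_q\ne0$.
\begin{enumerate}
\item[(R1)] The only subspaces of $T_q$ invariant under all $A_{F,G}(q)$ are
$0$ and $T_q$.
\item[(R2)] If a linear bijection $U\colon T_q\to T_{q'}$ satisfies
$UA_{F,G}(q)=A_{F,G}(q')U$ for all $F,G\in\cG$, then $q'\in\Gamma q$.
\end{enumerate}
\end{definition}

\begin{lemma}[Three rich families]
\label{lem:rich}
\leavevmode
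\begin{enumerate}
\item[(a)] For $d\ge3$, the family $\cF_\star$ is rich for the trivial group.
\item[(b)] Any $2d$ power generators with distinct exponents, one of them
$F_2$, form an $\Sym_d$-rich family.
\item[(c)] For $d=2$, the family $\{F_1,F_2\}$ is $\Sym_2$-rich.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:rich}. For $\pi\in\Pi_+$, let $W(\pi)$ be
the space of all $v\in V$ that satisfy every $\Gamma$-relation satisfied by
$\pi$.

\begin{lemma}[Invariant subspaces give flats]
\label{lem:flat}
Let $\cG$ be $\Gamma$-rich. If a subspace $M\subseteq W(\pi)$ is invariant
under all $A_{F,G}(\pi)$ with $F,G\in\cG$, then $\pi+M$ is a $\Gamma$-flat.
Only finitely many such $M$ occur as $\pi$ ranges over $\Pi_+$.
\end{lemma}

\begin{proof}
Group the prompts into classes according to the orbit of $\pi(x)$. For each
class $I$, write $\pi(x)=\sigma_xq_I$ with $\sigma_x\in\Gamma$. Let $W_I$
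consist of the vectors equal to $\sigma_xu$ at $x\in I$ and to zero elsewhere,
where $u\in T_{q_I}$. Then $W(\pi)=\bigoplus_IW_I$. By
\eqref{eq:equivariance}, $A_{F,G}(\pi)$ acts on $W_I$ as $A_{F,G}(q_I)$ acts
on $T_{q_I}$.

By (R1) and (R2), the nonzero $W_I$ are simple and pairwise nonisomorphic
modules over the algebra generated by these operators. A submodule of such a
direct sum is the sum of some of the summands. Hence $\pi+M$ is defined by the
$\Gamma$-relations that $\pi$ satisfies, together with prescribed values on
the omitted classes. Finally, the spaces $W_I$ depend only on which of the
finitely many $\Gamma$-relations hold at $\pi$.
\end{proof}

\subsection{Rigidity for general constraint sets}
\label{sec:general}

\begin{theorem}[Rigidity]
\label{th:rigidity}
Suppose that the linear span of $\cF$ contains a $\Gamma$-rich family. Then
every convex $\cF$-aligned constraint set, and hence every $\cF$-improvable
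constraint set, is a $\Gamma$-coherence set.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:obstruction}, it suffices to treat a convex aligned set
$\cC$. Let $E$ be its affine hull, $L$ the direction space of $E$, and
$\partial\cC$ the boundary of $\cC$ in $E$. Since $\cC$ contains a positive
model, $\relint\cC\subseteq\Pi_+$.

\textbf{1. Invariance of the affine hull.}
Let $F,G\in\cF$ and $\pi\in\relint\cC$, so that $K(\pi)=L$ and
$N(\pi)=L^\perp$. We omit the argument $\pi$ from the operators. Since $H_F$
is positive definite, for every $z\in L$ there is $z'\in L$ with
$H_Fz'+H_Gz\in L^\perp$. By alignment this vector is zero, so
$A_{F,G}z=-z'\in L$. By continuity, $A_{F,G}(\pi)$ preserves $L$ at every
$\pi\in\cC_+$.

\textbf{2. Invariance of tangent hyperplanes.}
Let $\pi\in\partial\cC\cap\Pi_+$ be a point at which $\cC$ has a unique
supporting hyperplane in $E$. Let $n\in L$ be its outer unit normal and put
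$L_\pi=L\cap n^\perp$. The convex cone $K(\pi)$ has a half-space of $L$ as its
closure, so it contains every $z\in L$ with $\tri{n,z}<0$.

Suppose that $A=A_{F,G}(\pi)$ does not preserve $L_\pi$. By Step~1, there is
then $z_0\in L_\pi$ with $\tri{n,Az_0}>0$. Choose $u\in L$ with
$H_Fu-n\in L^\perp$, so that $H_Fu\in N(\pi)\setminus\{0\}$. Put
\[
z=-n+sz_0,\qquad z'=u-Az .
\]
Both vectors lie in $L$. We have $\tri{n,z}=-1$, and $\tri{n,z'}<0$ for large
$s$. Thus $z,z'\in K(\pi)$, while $H_Fz'+H_Gz=H_Fu$. This contradicts
alignment, so $A$ preserves $L_\pi$.

\textbf{3. Passage to the span.}
Let $M$ be $L$ or $L_\pi$. By the previous steps, $M'=H_F(\pi)M$ does not
depend on $F\in\cF$. If a generator $G$ lies in the span of $\cF$, then
$H_G(\pi)M\subseteq M'$, with equality by dimension. Hence $M$ is also
invariant under the operators of the rich family.

\textbf{4. The affine hull is a flat.}
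There are finitely many $\Gamma$-relations, and each is linear. We can
therefore choose $\pi\in\relint\cC$ satisfying only those that hold throughout
$E$. Then $L\subseteq W(\pi)$, and $E$ is a $\Gamma$-flat by
Lemma~\ref{lem:flat}.

\textbf{5. The boundary lies in finitely many flats.}
Near a positive boundary point, $\partial\cC$ is the graph of a convex
function of $\dim L-1$ variables. This gives a Lipschitz parametrization
$\phi$. Wherever $\phi$ is differentiable, the supporting hyperplane is
unique, and $L_\pi$ is the range of $D\phi$.

A Lipschitz map is differentiable almost everywhere, and its derivative
vanishes almost everywhere on its zero set \citep[Section~3.1]{EG92}. Apply
this to $\phi(\cdot)(x')-\sigma\phi(\cdot)(x)$ for each $\Gamma$-relation. At
almost every parameter, each relation satisfied by the boundary point $\pi$ is
then satisfied by $L_\pi$, that is, $L_\pi\subseteq W(\pi)$. If $\dim L=1$,
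this holds at every positive boundary point because $L_\pi=0$. If $\dim L=0$,
there is no boundary.

By Lemma~\ref{lem:flat}, a dense subset of $\partial\cC\cap\Pi_+$ is covered
by supporting hyperplanes that are $\Gamma$-flats and have finitely many
directions. There are at most two supporting hyperplanes in each direction.
Their union is therefore closed and covers all of $\partial\cC\cap\Pi_+$.

\textbf{6. Identification of the set.}
Let $\cC'\supseteq\cC$ be the intersection of $\Piall\cap E$ with these
finitely many supporting half-spaces. Suppose $\pi'\in\cC'\setminus\cC$. A
segment from $\relint\cC$ to $\pi'$ meets $\partial\cC$ strictly before
$\pi'$. The meeting point is positive and satisfies each of the half-space
inequalities strictly, contrary to Step~5. Hence $\cC=\cC'$.
\end{proof}

\subsection{Rigidity under three divergences}
\label{sec:three}

\begin{theorem}[Characterization of universal improvement]
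\label{th:main}
Let $d\ge3$. For every constraint set $\cC$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cC$ is a block coherence set.
\item[(ii)] $\cC$ is $\cF_\star$-improvable.
\item[(iii)] $\cC$ is improvable for some family whose span contains
$\cF_\star$.
\item[(iv)] $\cC$ is improvable for the family of all generators whose
divergence is convex in its second argument.
\item[(v)] $\cC$ is improvable for $\{F_1+R:\|R\|_*\le\eta\}$ for some
$\eta\in(0,1)$.
\item[(vi)] Every positive baseline outside $\cC$ has an $\cF_\star$-improver,
not required to lie in $\cC$, whose improvement is strict for at least one
$F\in\cF_\star$ and $\pi^*\in\cC_+$.
\item[(vii)] There are maps $\cM_F\colon\Pi_+\to\cC$, $F\in\cF_\star$, such
that $\cM_F(\pi_0)$ is an $\{F\}$-improver of $\pi_0$ and, for all
$F,G\in\cF_\star$ and $\pi\in\cC_+$,
\[
\|\cM_F(\pi_0)-\cM_G(\pi_0)\|=o(\|\pi_0-\pi\|)\qquad\text{as }\pi_0\to\pi .
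\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Use the prescribed value on each pinned block and the weighted
average of the baseline on each other block. Jensen's inequality gives (iv),
as in \citet[Theorem~16]{MSW25}. Clearly (iv) implies (ii), and (ii) implies
(iii). Theorem~\ref{th:rigidity} and Lemma~\ref{lem:rich}(a) show that (iii)
implies (i).

By Lemma~\ref{lem:robust}, (i) implies (v) with $\eta=1/7$. The family in (v)
contains $F_1$, $F_1+\e Q_1$ and $F_1+\e Q_2$ for small $\e>0$, so (v) implies
(iii).

For (ii)$\Rightarrow$(vi), an improver in $\cC$ is positive because $F_1$ is
steep, and we take it as the target. Conversely, assume (vi) and fix
$\pi_0\in\Pi_+$. By Lemma~\ref{lem:growth}, its $\cF_\star$-improvers form a
compact subset of $\Pi_+$, which contains $\pi_0$. Fix
$\pi^\circ\in\relint\conv\cC_+$ and let $\h\pi$ minimize
$\sum_{F\in\cF_\star}\B F{\pi^\circ}\cdot$ over these improvers. If
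$\h\pi\notin\cC$, apply (vi) to the baseline $\h\pi$. The resulting model also
improves $\pi_0$. Its three improvements over $\h\pi$ are nonnegative affine
functions on $\conv\cC_+$. One is not identically zero, and is therefore
positive at $\pi^\circ$. This contradicts minimality, so (ii) holds.

Finally, (ii) gives (vii) with one common map. Assume (vii). By
Lemma~\ref{lem:obstruction}, $\cC$ is convex. If it is not
$\cF_\star$-aligned, take $\pi$, $\xi$ and $h$ as in \eqref{eq:harm}, and put
$\pi_\e=\pi+\e\xi$. Testing against the target $\pi$ and using
Lemma~\ref{lem:growth} shows that $\cM_F(\pi_\e)\to\pi$ for each $F$. The
terms of $h$ are Lipschitz near $\pi$, so
\[
h(\cM_{F_1}(\pi_\e))
=\sum_j\lambda_j\B{G_j}{\pi_j^*}{\cM_{G_j}(\pi_\e)}+o(\e)
\le h(\pi_\e)+o(\e).
\]
This contradicts \eqref{eq:harm}. Thus $\cC$ is aligned, and
Theorem~\ref{th:rigidity} gives (i).
\end{proof}

Lemma~\ref{lem:robust} and condition (v) give a dichotomy. On a block
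coherence set, the relative entropy projection keeps almost all of its gain
when the loss is slightly misspecified. On any other constraint set, no
mechanism that enforces the constraint keeps even the no-harm guarantee,
however small the misspecification.

\subsection{Rigidity under label-symmetric divergences}
\label{sec:symmetric}

The generators $Q_1$ and $Q_2$ distinguish between labels. Under losses that
treat all labels alike, more constraints are improvable, and we can again list
them exactly.

\begin{theorem}[Characterization for symmetric divergences]
\label{th:symmetric}
Let $\{1,2\}\subseteq S\subseteq[1,2]$, with $|S|\ge2d$ if $d\ge3$. A
constraint set is $\{F_\beta:\beta\in S\}$-improvable if and only if it is an
$\Sym_d$-coherence set. It is then improvable for every compatible family of
$\Sym_d$-invariant generators with a steep member.

In particular, for $d=2$, a constraint set is improvable simultaneously for
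the relative entropy and the squared Euclidean distance if and only if it is
defined by finitely many inequalities of the forms \eqref{eq:logical}.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{th:rigidity} and parts (b) and (c) of
Lemma~\ref{lem:rich}. Lemma~\ref{lem:aligned} and Theorem~\ref{th:gain} give
sufficiency for every compatible invariant family with a steep member. The
family $\{F_\beta:\beta\in S\}$ is one of these: it is compatible with $a=0$
and contains $F_1$.
\end{proof}

\subsubsection{Toy examples}

Take $d=2$, three equally likely prompts, and $\cF=\{F_1,F_2\}$.

\textbf{Affine and curved constraints.}
The chain $p_1\le p_2\le p_3$ is improvable. The plane $p_1+p_2+p_3=1$, used
by \citet{MSW25} to illustrate affine rigidity, is not, since it is not an
$\Sym_2$-flat. A Euclidean ball of positive radius inside the cube is not
improvable either, since it is not a polytope.

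\textbf{Level sets of projections.}
Let $\cC=\{p_1=p_2\}$ and $\pi_0=(0.1,0.8,0.45)$. The Euclidean projection is
$(0.45,0.45,0.45)$. The relative entropy projection averages log-odds and
equals $(0.4,0.4,0.45)$. Thus the level sets of a projection can depend on the
divergence even for a block coherence set. This is why we state rigidity as a
property of the constraint.

\section{Conclusion}

For one divergence, every convex constraint supports self-improvement. For
three suitable divergences and at least three outputs, only block coherence
constraints do. On these constraints, a pointwise third-order inequality
decides which families with a steep member can be improved together.

Our results concern finite prompt and output sets and generators that are
smooth inside the simplex. Without a steep member, we have proved that
compatibility is necessary but not that it is sufficient. We also do not know
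whether two suitably chosen divergences could replace the three in
Theorem~\ref{th:main}.

\appendix

\section{Proofs for Power Generators}
\label{app:power}

Let $\alpha<\beta$ satisfy neither $1\le\alpha<\beta\le2$ nor
$0\le\alpha<\beta=1$. Then at least one of the three cases below applies. In
each we assume that $\{F_\alpha,F_\beta\}$ is compatible for arbitrarily large
$d$ and reach a contradiction.

We always take $q_1=q_2=t$ and $v=e_1-e_2$, so the right side of
\eqref{eq:power} is $2t^{\gamma-2}$. The solutions $a$ form a convex set. By
averaging over permutations, we may assume that $a_i=a_j$ whenever
$(q_i,v_i^2)=(q_j,v_j^2)$. If $i$ belongs to such a group of coordinates with
total probability $\mu$, then \eqref{eq:power} implies
\begin{equation}
\label{eq:group}
\mu\,(r_i^\gamma-r_y^\gamma)\le2t^{\gamma-2}
\qquad\text{for all }y\text{ and }\gamma\in\{\alpha,\beta\}.
\end{equation}

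\textbf{Case 1: $\beta-\alpha>1$.}
Let $q$ be uniform, so $t=1/d$, and put $b=t(a_1-a_3)$. Then
$r_1^\gamma-r_3^\gamma=t^{\gamma-3}(b+2-\gamma)$. Applying \eqref{eq:group} to
the groups of probabilities $2t$ and $1-2t$ gives
\[
b+2-\alpha\le1,\qquad\beta-2-b\le\frac2{d-2}.
\]
Hence $\beta-\alpha\le1+2/(d-2)$, which fails for large $d$.

\textbf{Case 2: $2<\beta\le\alpha+1$.}
Here $\alpha>1$. Fix $d\ge4$ and a small $s>0$, with $s<\rho=(1-s)/(d-3)$. Let
$q_3=s$ and $q_4=\dots=q_d=(1-s-2t)/(d-3)$, and let $t\to0$. By
\eqref{eq:group},
\[
r_3^\gamma-r_4^\gamma=s^{\gamma-2}a_3-q_4^{\gamma-2}a_4=O(t^{\gamma-2})
\qquad(\gamma=\alpha,\beta).
\]
The matrix of this system has an invertible limit, since $s\ne\rho$ and
$\alpha\ne\beta$. Thus $a_3$ and $a_4$ are $O(t^{\alpha-2})$. Since $a\in T$,
so is $a_1$, and $ta_1\to0$. It follows that
$r_1^\beta=(2-\beta+o(1))t^{\beta-3}$. Put $M=-r_3^\beta$. Using
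\eqref{eq:group} again,
\[
M\ge(\beta-2-o(1))\,t^{\beta-3},\qquad r_4^\beta=-M(1+o(1)).
\]
For $i\ge3$ we have $r_i^\alpha=q_i^{\alpha-\beta}r_i^\beta$, so
$r_4^\alpha-r_3^\alpha=M(s^{\alpha-\beta}-\rho^{\alpha-\beta}+o(1))$. Apply
\eqref{eq:group} to the last group, and use $t^{\alpha-2}\le t^{\beta-3}$. In
the limit,
\[
(1-s)(\beta-2)\big(s^{\alpha-\beta}-\rho^{\alpha-\beta}\big)\le2 .
\]
This fails if $s$ is small enough.

\textbf{Case 3: $\alpha<1$ and $\beta\ne1$.}
Fix $k\ge1$ and put $t=1/(4k)$. Let $q_3=1/4$ and
$q_4=\dots=q_d=\tau=(3/4-2t)/(d-3)$, and let $d\to\infty$. The three groups
have fixed positive probabilities. By \eqref{eq:group}, the numbers
$r_i^\alpha$ differ by $O(1)$, and hence so do the numbers
$q_i^{\alpha-2}a_i$. Since $\sum_ia_i=0$, the latter include a nonnegative and
a nonpositive number, so they are bounded. In particular,
$a_4=O(\tau^{2-\alpha})$, and
\[
(d-3)a_4=O(\tau^{1-\alpha})\to0,\qquad
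r_4^\beta=O(\tau^{\beta-\alpha})\to0 .
\]
Along a subsequence, $ta_1\to b$ and $ta_3\to-2b$. In the limit,
\[
r_1^\gamma=t^{\gamma-3}(b+2-\gamma),\qquad
r_3^\gamma=-2b\,k^{\gamma-2}t^{\gamma-3}.
\]
Inequality \eqref{eq:group} with $\gamma=\alpha$, $i=1$ and $y=3$ gives
$b(1+2k^{\alpha-2})\le\alpha-1$. Hence $-b\ge(1-\alpha)/3$. Inequality
\eqref{eq:power} with $\gamma=\beta$, together with
$\min_yr_y^\beta\le r_4^\beta$, gives
\[
(-b)\,(k^{\beta-1}-1)\le\beta-1 .
\]
If $\beta<1$, this fails for $k=1$. If $\beta>1$, it fails for large $k$.
\qed

\section{Proofs for Rich Families}
\label{app:rich}

\begin{proof}[Proof of Lemma~\ref{lem:rich}]
(a) Here $T_q=T$. The operator $A_{F,G}$ can be computed from the Hessian
matrices in any linear coordinates, and we use the first $d-1$ coordinates.
The Hessian matrix of $F_1$ is $\diag(1/q_j)+\mathbf1\mathbf1^\top/q_d$. Thus
\[
A_{Q_1,Q_2}=\diag(1,\dots,d-1),\qquad
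A_{F_1,Q_1}(q)=\Sigma(q):=(q_j\delta_{jk}-q_jq_k)_{j,k<d}.
\]
A subspace invariant under the first matrix is spanned by coordinate vectors.
All off-diagonal entries of $\Sigma(q)$ are nonzero, which gives (R1).

A map $U$ as in (R2) commutes with the first matrix, so it is diagonal, with
nonzero entries $s_j$. Then $s_j\Sigma_{jk}(q)=s_k\Sigma_{jk}(q')$. The
diagonal entries of the two matrices therefore agree. Multiplying the
equations for $(j,k)$ and $(k,j)$ shows that the off-diagonal entries have
equal squares. They are negative, so $\Sigma(q)=\Sigma(q')$. Row $j$ of
$\Sigma(q)$ sums to $q_jq_d$. Hence $q_jq_k=q_j'q_k'$ for all distinct
$j,k\le d$. Since $d\ge3$, the identity $q_j^2=(q_jq_k)(q_jq_l)/(q_kq_l)$ for
distinct $j,k,l$ gives $q=q'$.

(b) Now $T_q$ consists of the vectors of $T$ that are constant on each level
set $Y_t=\{y:q_y=t\}$. It is nonzero exactly when $q$ is not uniform. Let $P$
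be the orthogonal projection of $\mathbb R^d$ onto $T$. Then
$A_{F_2,F_\beta}(q)=P\diag(q_y^{\beta-2})$ on $T$.

Fix nonuniform $q$ and $q'$. Together they have at most $2d$ coordinate
values. By Descartes' rule of signs, a nonzero combination of $2d$ distinct
real powers has at most $2d-1$ positive zeros. Such combinations therefore
interpolate any function on these values. For each value $t$, one and the same
combination of the $A_{F_2,F_\beta}$ thus equals
$E_t(q)=P\diag(\mathbf1_{Y_t})$ at $q$ and the corresponding operator
$E_t(q')$ at $q'$.

If $Y_t\ne\emptyset$ and $v\in T_q$, then $E_t(q)v$ is the value of $v$ on
$Y_t$ times $u_t=P\mathbf1_{Y_t}$. These vectors $u_t$ span $T_q$, and none
has a zero coordinate. A nonzero invariant subspace therefore contains one of
them, and then all of them. This gives (R1). The trace of $E_t(q)$ on $T_q$ is
$1-|Y_t|/d>0$ if $Y_t\ne\emptyset$, and is zero otherwise. A map as in (R2)
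preserves traces, so every value occurs equally often in $q$ and $q'$.

(c) If $q$ is not uniform, $T_q=T$ is a line on which $A_{F_1,F_2}(q)$ acts by
the scalar $2q_1q_2$. This scalar determines $q$ up to the order of its
coordinates.
\end{proof}

\end{document}
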